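# How many negative weights does dropout need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Helmbold and Long showed that, on a simple monotone data set, a wide ReLU network that minimizes the dropout criterion has at least one negative weight. We determine how many are needed. On their data set, at any fixed depth $d\ge 3$ and width $n$, every minimizer makes all but $O(n\log n)$ of the $n^2$ weights into its last hidden layer negative. Approximate minimization is cheaper, and we find its price up to logarithms. With $t$ negative weights and unlimited width, the best criterion exceeds its least possible value by $\tilde\Theta(t^{-\lceil d/2\rceil})$ at depth $d$, and by $\exp(-\tilde\Theta(t^{2/3}))$ at unlimited depth. These rates hold for every finite data set on which non-negative networks cannot approach the least value, provided, for the first rate, that the features are binary. Without dropout, one negative weight suffices for any finite data set.

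## 1 Introduction

Dropout [15] trains a neural network while silencing its nodes at random. It was designed to keep nodes from co-adapting. Helmbold and Long [7] found that it can also make them co-adapt, because nodes can use negative weights to cancel the noise that dropout creates.

Their example is the distribution $P_{(\mathbf 1,1)}$, which is uniform on the two examples $(\mathbf 0,0)$ and $(\mathbf 1,1)$. Positive weights fit these examples perfectly. Yet in a wide enough network, every minimizer of the dropout criterion has *at least one* negative weight.

One weight would be very little co-adaptation, and without dropout one is all that is ever needed. To fit a finite data set, project it onto a generic positive direction and interpolate with ReLUs. Then collect the positive and negative terms in two nodes, and subtract.

We ask how far "at least one" can be improved under dropout. The *excess* of a network is the amount by which its dropout criterion exceeds the infimum over networks of all sizes. The results of [7] place the number of negative weights needed for a small excess $\epsilon$ on $P_{(\mathbf 1,1)}$ between $1$ and $O(1/\epsilon)$. We prove the following.

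- **Minimizers have an almost entirely negative layer.** On $P_{(\mathbf 1,1)}$, at width $n$ and depth $d\ge3$, every node in the last hidden layer of a minimizer has at least $n-O(\log(nd))$ negative incoming weights (Theorem 6).
- **At depth $d$, excess $\epsilon$ takes $\tilde\Theta(\epsilon^{-1/\lceil d/2\rceil})$ negative weights** (Theorem 9). The exponent improves only at every second layer. Up to logarithms, depth 4 is no better than depth 3, but depth 5 is.
- **At unlimited depth, excess $\epsilon$ takes $\log^{3/2-o(1)}(1/\epsilon)$ negative weights** (Theorem 13). The chance that dropout removes all of $t$ negative weights suggests the answer $\log(1/\epsilon)$, but that many are not enough.

The last two results hold well beyond $P_{(\mathbf 1,1)}$, and the last is our main result. Its lower bound uses the fact that maximizing over dropout patterns makes a ReLU network convex, whatever the signs of its weights.

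We use the model of [7]: layered ReLU networks, square loss and dropout probability $1/2$. Our results concern the training criterion, and not the dynamics of training or the network evaluated with dropout turned off.

### Related work

The dropout criterion has been studied for linear models [17, 6], deep linear networks [11] and networks with one hidden layer [1]. Arora, et al. [1] argue that dropout does limit co-adaptation, in the sense of equalizing the contributions of hidden nodes. This is compatible with Theorem 6, in which the last hidden nodes can all be identical.

Foong, et al. [4], Manita, et al. [9] and Yao [18] study approximation by networks under dropout. We borrow the device of averaging many copies from this line of work. Yao proves a lower bound on the number of output edges under edge dropout, which is analogous to the $1/n$ term in Theorem 9. These papers do not restrict signs.

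Bakaev, et al. [2] show that non-negative ReLU networks cannot approximate the maximum function. Like the lower bound in [7], this separates zero negative weights from one. We know of no earlier lower bound larger than one under dropout. We use two ideas from [7]: the supermodularity of non-negative networks, and the first-one gadget.

For noiseless Boolean circuits, Markov [10] showed that $\lceil\log_2(K+1)\rceil$ negations suffice for $K$ inputs, and Santha and Wilson [14] studied the effect of bounding the depth. In our setting the function is fixed, and noise alone drives the count. Moore and Shannon [12] showed that error $\epsilon$ takes about $\log^2(1/\epsilon)$ unreliable relays, and Theorem 13 is a result of the same kind. Its construction uses randomly wired restoring stages, as in von Neumann [16].

Section 2 gives the model and some tools. Section 3 treats minimizers, Section 4 fixed depth, and Section 5 unlimited depth. Section 6 lists what remains open.

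## 2 Preliminaries

A network $\mathcal W$ of *depth* $d\ge2$ and *width* $n$ has $K$ inputs in layer $0$, hidden layers $1,\dots,d-1$ of $n$ nodes each, and a linear output in layer $d$. Weights join consecutive layers. Hidden nodes apply $\sigma(z)=\max\{z,0\}$. Biases may have either sign and are not counted as weights. A hidden node is *inhibited* if it has a negative incoming weight. To *delete* a node is to set its incoming and outgoing weights to zero.

Under dropout, each non-output node has an independent uniform *mask* $r\in\{0,1\}$ and *transmits* $2r$ times its value. Let $P$ be a finitely supported distribution on examples $(\mathbf x,y)$. Write $\tilde{\mathbf x}$ for the vector transmitted by the inputs, and $\hat y$ for the output. The *dropout criterion* is $J_D(\mathcal W)=\mathbf E(\hat y-y)^2$.

Let $f^*(\tilde{\mathbf x})=\mathbf E[y\mid\tilde{\mathbf x}]$. The hidden masks are independent of $(\tilde{\mathbf x},y)$, so

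$$J_D(\mathcal W)=\mathbf E(y-f^*)^2+\mathcal E(\mathcal W),\qquad \mathcal E(\mathcal W)=\mathbf E(\hat y-f^*)^2 .$$

We call $\mathcal E(\mathcal W)$ the *excess*. Theorem 13 confirms that its infimum is zero. Let $\mathcal E^*(t;n,d)$ be its infimum over networks of width $n$ and depth $d$ with at most $t$ negative weights, and let $\mathcal E^*(t)=\inf_{n,d}\mathcal E^*(t;n,d)$.

The *sign gap* of $P$ is

$$\gamma=\inf_\phi \mathbf E\big(\phi(\tilde{\mathbf x})-f^*(\tilde{\mathbf x})\big)^2,$$

where $\phi$ ranges over functions computed without dropout by networks of any size with no negative weights. Fixing the hidden masks of a non-negative network gives such a function, so $\mathcal E^*(0)\ge\gamma$. Lemma 5 below gives equality. The case of interest is therefore $\gamma>0$.

### 2.1 Non-negative weights

Call a function $\phi$ *excitatory* if it is convex, non-decreasing and *supermodular*, meaning that

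$$\phi(\mathbf z+\mathbf a+\mathbf b)-\phi(\mathbf z+\mathbf b)\ge\phi(\mathbf z+\mathbf a)-\phi(\mathbf z)\qquad\text{for all }\mathbf a,\mathbf b\ge\mathbf 0 .$$

**Lemma 1** ([7, Section 4]). *Constants and coordinate functions are excitatory. The excitatory functions are closed under non-negative linear combinations and under $\phi\mapsto\sigma(\phi)$.*

The one step to check is that $\sigma$ preserves supermodularity. This holds because $\sigma(z+h)-\sigma(z)$ is non-decreasing in both $z$ and $h\ge0$.

For uniform $\mathbf r\in\{0,1\}^m$, put $\xi_i=2r_i-1$. Let $\partial_iF$ be the value of $F$ at $r_i=1$ minus its value at $r_i=0$. Then $\mathbf E[\xi_iF]=\frac12\mathbf E\,\partial_iF$. The $\xi_i$ are orthonormal with mean zero, which gives the standard bounds [13]

$$\sum_i(\mathbf E[\xi_iF])^2\le\mathbf{Var}F,\qquad \Big|\sum_i\mathbf E[\xi_iF]\Big|\le\sqrt{m\,\mathbf{Var}F}.\tag{1}$$

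These also hold if $F$ depends on further random variables. By Cauchy–Schwarz, for every real $a$,

$$|\mathbf EF-F(\mathbf 0)|\le\sqrt{M\,\mathbf{Var}F}\quad\Longrightarrow\quad(F(\mathbf 0)-a)^2\le(1+M)\,\mathbf E(F-a)^2.\tag{2}$$

**Lemma 2.** *If $F$ is excitatory and $\mathbf r$ is uniform on $\{0,1\}^m$, then*

$$0\le\mathbf EF-F(\mathbf 0)\le\sum_i\mathbf E[\xi_iF].$$

*If $F$ is excitatory or affine, then $(F(\mathbf 0)-a)^2\le(1+m)\mathbf E(F-a)^2$ for every $a$.*

**Proof:** Switch on the ones of $\mathbf r$ one at a time. Monotonicity and supermodularity give $0\le F(\mathbf r)-F(\mathbf 0)\le\sum_ir_i\partial_iF(\mathbf r)$. Taking expectations proves the first claim. For affine $F$ we have $\mathbf EF-F(\mathbf 0)=\sum_i\mathbf E[\xi_iF]$. In both cases, (1) and (2) give the second claim. ∎

**Lemma 3.** *Suppose that $\ell=d-1$, or that no negative weight enters a layer above the hidden layer $\ell$. Then deleting $m$ nodes of layer $\ell$ multiplies the excess by at most $1+m$.*

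**Proof:** Fix $\tilde{\mathbf x}$ and the masks of all other nodes. The values of the $m$ nodes are now non-negative constants. So the output is an affine or excitatory function $F$ of their masks, and $F(\mathbf 0)$ is the output after deletion. Apply Lemma 2 with $a=f^*(\tilde{\mathbf x})$ and average. ∎

For $P_{(\mathbf 1,1)}$ we have $f^*(\mathbf 0)=1/(2^K+1)$, and $f^*=1$ elsewhere. Hence $\mathbf E(y-f^*)^2=1/(2(2^K+1))$. The next lemma is a variant of the lower bounds in [7, Section 4]. It shows that all our results apply to this distribution.

**Lemma 4.** *For $P_{(\mathbf 1,1)}$ with $K\ge2$, we have $\gamma\ge1/(20K)$.*

**Proof:** Let $\phi$ be excitatory, and apply Lemma 2 to $\mathbf r\mapsto\phi(2\mathbf r)$. This gives

$$\mathbf E(\phi(\tilde{\mathbf x})-y)^2\ge\frac{\phi(\mathbf 0)^2}2+\frac{(\phi(\mathbf 0)-1)^2}{2(K+1)}\ge\frac1{2(K+2)} .$$

Subtract $\mathbf E(y-f^*)^2$, and use $2^K+1\ge\frac54(K+2)$ and $K+2\le2K$. ∎

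### 2.2 Protected nodes

A *design* is a network in which some hidden nodes are *protected*. A protected node always transmits exactly its value. It must not be incident to any negative weight. The excess of a design is defined as before.

**Lemma 5.** *Suppose a design has depth $d$, excess $\epsilon$ and $M$ protected nodes. Let $B$ bound the magnitudes of its inputs and biases, and the $\ell_1$ norm of each node's incoming weights. Replacing each protected node by $N$ ordinary nodes gives a network with the same depth, the same number of negative weights, and excess at most $2\epsilon+C(B,d)M^2/N$.*

**Proof:** Give each copy the original incoming weights and bias, and divide the outgoing weights by $N$. The effect is to multiply the protected value by a random $\rho\in[0,2]$ with mean $1$ and variance $1/N$. By induction over the layers, all values are bounded in terms of $B$ and $d$. A second induction shows that the output changes by at most $C'(B,d)\sum|\rho-1|$, where the sum is over protected nodes. Square and take expectations. ∎

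## 3 Negative weights in minimizers

We state the theorem for near-minimizers, so it does not assume that the infimum is attained.

**Theorem 6.** *Let $P=P_{(\mathbf 1,1)}$, $K\ge1$, $d\ge3$ and $m\in\{1,\dots,n\}$. Let $J^*$ be the infimum of $J_D$ at width $n$ and depth $d$.*

*(a) If $J_D(\mathcal W)\le J^*+2^{-m}$, then each of the $n$ nodes in layer $d-1$ has at least*

$$m-3\log_2(n+2)-\log_2d-7$$

*negative incoming weights.*

*(b) Some network with $(n+K)m$ negative weights has $J_D\le J^*+d2^{-m}$.*

For a minimizer we may take $m=n$. Part (b) shows that the count in (a) is asymptotically tight when $m\gg\log(nd)$ and $n\gg K$.

To prove the theorem, we find the best conceivable last hidden layer and show that a real network comes exponentially close to it. A near-minimizer must be similarly accurate at every node of that layer.

Let $\beta$ be the indicator of $\tilde{\mathbf x}\ne\mathbf 0$. Put $\pi_1=\mathbf E\beta\in[1/4,1/2)$ and $\pi_0=1-\pi_1$. Then $f^*=f^*(\mathbf 0)+\Delta\beta$ with $2/3\le\Delta<1$. Write

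$$(\hat y-f^*(\mathbf 0))/\Delta=b+\sum_{j=1}^n2r_jg_j,$$

where $r_j$ is the mask of the $j$th node in layer $d-1$, and $g_j$ is its value times its outgoing weight, divided by $\Delta$. Averaging over the $r_j$ gives

$$Q:=\frac{\mathcal E(\mathcal W)}{\Delta^2}=\mathbf E\Big[\Big(b+\sum_jg_j-\beta\Big)^2+\sum_jg_j^2\Big].\tag{3}$$

For $0\le k\le n$, put $L_k=\big(\frac{k+1}{\pi_1}+\frac{n-k+1}{\pi_0}\big)^{-1}$. Then $L_k\ge L_n\ge\pi_1/(n+2)$.

**Lemma 7.** *For every network there are $\beta_j\in\{\beta,1-\beta\}$ and $\alpha_j\ge\frac1{3(n+2)}$ such that*

$$Q\ge L_n+\sum_j\mathbf E(|g_j|-\alpha_j\beta_j)^2 .$$

**Proof:** Suppose $k$ output weights are non-negative. Let $R=L_k\big(\beta/\pi_1-(1-\beta)/\pi_0\big)$, so that $\mathbf ER=0$. Set $g_j^*=\max\{R,0\}$ for those $k$ nodes and $g_j^*=\min\{R,0\}$ for the others. Set $b^*=(n-k+1)L_k/\pi_0$.

Then $b^*+\sum_jg_j^*-\beta=-R$, and (3) takes the value $L_k$ at $(b^*,g^*)$. Expanding (3) about this point and discarding a square gives

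$$Q\ge L_k+2\sum_j\mathbf E[(g_j^*-R)(g_j-g_j^*)]+\sum_j\mathbf E(g_j-g_j^*)^2 .$$

Wherever $g_j^*\ne R$, we have $g_j^*=0$ and $Rg_j\le0$. So the middle sum is non-negative. Finally, $|g_j^*|$ has the form $\alpha_j\beta_j$ with $\alpha_j\ge L_n/\pi_0\ge\frac1{3(n+2)}$. ∎

**Lemma 8.** *Some network with $(n+K)m$ negative weights has $Q\le L_n+d2^{-m}$.*

**Proof:** In layer 1, use $m$ nodes computing $\sigma(1-\sum_i\tilde x_i)=1-\beta$. In each of layers $2,\dots,d-2$, use $m$ nodes that sum what the previous layer transmits. In layer $d-1$, all $n$ nodes compute $\sigma(1-z)$, where $z$ is the sum transmitted by layer $d-2$.

These $n$ nodes equal $\beta$ unless $\beta=0$ and some earlier hidden layer loses all $m$ of its nodes. That event has probability at most $d2^{-m}$, and the nodes then equal $1$.

Let $\lambda=L_n/\pi_1\le1/(n+1)$. Choose the output parameters so that $g_j$ is $\lambda$ times the value of node $j$, and $b=1-(n+1)\lambda$. Outside the exceptional event, this is the point $(b^*,g^*)$ for $k=n$. On the event, the integrand of (3) is $(1-\lambda)^2+n\lambda^2\le1$. ∎

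**Proof** (of Theorem 6): Lemmas 7 and 8 give (b). For (a), Lemma 8 with $n$ in place of $m$ shows that

$$Q-L_n\le d2^{-n}+\Delta^{-2}2^{-m}\le2d\,2^{-m}.$$

Fix a node $j$ in layer $d-1$ with $\nu$ negative incoming weights. Let $F$ be the value that $|g_j|$ would have if those weights were zero. The event that their $\nu$ sources are all dropped has probability $2^{-\nu}$ and is independent of $(F,\beta)$. On this event, $|g_j|=F$.

Given $\tilde{\mathbf x}$ and the masks below layer $d-2$, the variable $F$ is an excitatory function of the $n$ masks of layer $d-2$. Its value when they all vanish is a fixed constant $c$. Lemmas 7 and 2 now give

$$2d\,2^{-m}\ge2^{-\nu}\mathbf E(F-\alpha_j\beta_j)^2\ge2^{-\nu}\frac{\mathbf E(c-\alpha_j\beta_j)^2}{n+1}\ge2^{-\nu}\frac{\alpha_j^2\pi_0\pi_1}{n+1}\ge\frac{2^{-\nu}}{48(n+2)^3}.$$

Taking logarithms proves (a). ∎

## 4 Negative weights at a fixed depth

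**Theorem 9.** *Let $\kappa=\lceil d/2\rceil$.*

*(a) For every $P$ and $t\ge1$,*

$$\mathcal E^*(t;n,d)\ge\gamma\max\Big\{\frac1{n+1},\ \big(11\,dt\ln(dt)\big)^{-\kappa}\Big\}.$$

*(b) If the features of $P$ lie in $\{0,1\}$, there is a constant $C=C(P,d)$ such that, for all $n\ge1$ and $t\ge2$,*

$$\mathcal E^*(t;n,d)\le C\Big(\frac1n+\Big(\frac{\ln t}t\Big)^{\kappa}\Big).$$

### 4.1 The lower bound

We remove negative weights from the top down. Using Lemma 3 at each hidden layer would give the exponent $d-1$. The next lemma clears two layers for nearly the price of one.

**Lemma 10.** *Suppose a network has at most $t$ negative weights, and none enters a layer above $\ell$, where $2\le\ell\le d-1$. Deleting all inhibited nodes in layers $\ell-1$ and $\ell$ multiplies the excess by at most $11\,dt\ln(dt)$.*

Let $U$ and $V$ be the sets of inhibited nodes in layers $\ell-1$ and $\ell$. For $i\in U$, let $N_i\subseteq V$ be the set of nodes that receive a negative weight from $i$. For $j\in V$, let $\nu_j\ge1$ be its number of negative incoming weights. Then $|U|$, $|V|$ and $\sum_j\nu_j$ are all at most $t$, and each $j$ lies in at most $\nu_j$ of the sets $N_i$.

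The difficulty is that $V$ might cancel the noise created by dropout in $U$. We limit this cancellation by treating the masks of $U$ as the random signs in a Rademacher average.

Let $\mathcal C_0$ consist of the functions $A\mapsto\sum_{j\in A}c_j$ on subsets of $V$, with all $c_j\ge0$. Let $\mathcal C_{k+1}$ consist of the finite sums of functions $\min\{\psi,c\}$ with $\psi\in\mathcal C_k$ and $c\ge0$. These are nested convex cones of deep submodular functions, in the sense of [3]. Define

$$\|\psi\|=\sum_{j\in V}\sqrt{\nu_j}\,\psi(\{j\}),\qquad Z_k(\boldsymbol\xi)=\sup_{\psi\in\mathcal C_k,\ \|\psi\|\le1}\ \sum_{i\in U}\xi_i\psi(N_i).$$

**Lemma 11.** *For uniform $\boldsymbol\xi\in\{-1,1\}^U$, we have $\mathbf EZ_{d-3}^2\le4d\ln(dt)$.*

The proof is in Appendix B.

**Proof** (of Lemma 10): Fix $\tilde{\mathbf x}$ and all masks outside $U\cup V$. Let $F(\mathbf r,\mathbf s)$ be the output, where $\mathbf r$ and $\mathbf s$ are the masks of $U$ and $V$. Put $v=\mathbf{Var}F$ and $G(\mathbf r)=F(\mathbf r,\mathbf 0)$.

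By Lemma 1, $G$ is excitatory, and so is $F(\mathbf r,\cdot)$ for each $\mathbf r$. Since $\mathbf E_{\mathbf r}\mathbf{Var}_{\mathbf s}F\le v$, Lemma 2 and (1) give

$$0\le\mathbf EF-\mathbf EG\le\sqrt{tv},\qquad0\le\mathbf EG-G(\mathbf 0)\le\sum_{i\in U}\mathbf E[\xi_iG].\tag{4}$$

Write $\mathbf s\setminus A$ for $\mathbf s$ with the coordinates in $A$ set to zero. For $i\in U$, let $F_i(\mathbf r,\mathbf s)=F(\mathbf r,\mathbf s\setminus N_i)$. We claim that $\partial_iF_i\ge\partial_iG$.

The output is an excitatory function $\Phi$ of the vector transmitted by layer $\ell$. When $r_i=e$ and $N_i$ is dropped, write this vector as $\mathbf z^e+\mathbf w^e$, with $\mathbf z^e$ supported outside $V$ and $\mathbf w^e$ supported on $V\setminus N_i$. None of these nodes receives a negative weight from $i$. So $\mathbf z^1\ge\mathbf z^0$ and $\mathbf w^1\ge\mathbf w^0\ge\mathbf 0$, and

$$\Phi(\mathbf z^1+\mathbf w^1)-\Phi(\mathbf z^0+\mathbf w^0)\ge\Phi(\mathbf z^1+\mathbf w^0)-\Phi(\mathbf z^0+\mathbf w^0)\ge\Phi(\mathbf z^1)-\Phi(\mathbf z^0).$$

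This proves the claim.

Define $\psi_{\mathbf r}(A)=\mathbf E_{\mathbf s}[F(\mathbf r,\mathbf s)-F(\mathbf r,\mathbf s\setminus A)]$. By the claim and (1),

$$\sum_i\mathbf E[\xi_iG]\le\sum_i\mathbf E[\xi_iF_i]\le\sqrt{tv}-\mathbf E\sum_i\xi_i\psi_{\mathbf r}(N_i).\tag{5}$$

Next we show that $\psi_{\mathbf r}\in\mathcal C_{d-3}$. Fix $\mathbf r$ and $\mathbf s$. Dropping $A$ lowers each weighted sum entering layer $\ell+1$ by an amount which, as a function of $A$, lies in $\mathcal C_0$. For $h\ge0$ we have

$$\sigma(z)-\sigma(z-h)=\min\{h,\sigma(z)\}.$$

So each further hidden layer raises the index of the class by one. There are $d-1-\ell\le d-3$ such layers, and averaging over $\mathbf s$ stays within the cone.

Also, $\psi_{\mathbf r}(\{j\})=\mathbf E_{\mathbf s}[(2s_j-1)F]$. Cauchy–Schwarz and (1) give $\|\psi_{\mathbf r}\|^2\le t\,\mathbf{Var}_{\mathbf s}F$. By Cauchy–Schwarz again and Lemma 11,

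$$-\mathbf E\sum_i\xi_i\psi_{\mathbf r}(N_i)\le\mathbf E\big[\|\psi_{\mathbf r}\|\,Z_{d-3}(-\boldsymbol\xi)\big]\le2\sqrt{tv\,d\ln(dt)}.$$

With (4) and (5), this gives

$$0\le\mathbf EF-F(\mathbf 0,\mathbf 0)\le\big(2+2\sqrt{d\ln(dt)}\big)\sqrt{tv}.$$

Apply (2) with $a=f^*(\tilde{\mathbf x})$ and average. The resulting factor is at most $1+8t+8dt\ln(dt)\le11\,dt\ln(dt)$, because $d\ge3$. ∎

**Proof** (of Theorem 9(a)): Deleting all of layer $d-1$ leaves a constant output. So Lemma 3 gives $(n+1)\mathcal E(\mathcal W)\ge\gamma$.

For the other bound, first delete the nodes of layer $d-1$ that are incident to a negative weight, using Lemma 3. Then clear layers $d-2,\dots,1$ two at a time, using Lemma 10. If layer 1 is left over, clear it using Lemma 3. There are $\kappa$ steps, each costing a factor of at most $11\,dt\ln(dt)$. The final network has no negative weights, so its excess is at least $\gamma$. ∎

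### 4.2 The upper bound

A *signal* at layer $\ell$ is a non-negative linear combination of what that layer transmits. Any node in the next layer can read a signal without using a negative weight.

**Lemma 12.** *Let $S$ be a signal at a hidden layer $\ell$, and let $0<\delta\le1/10$. Using $m$ negative weights, a design can form a quantity $S'$ with these properties:*

- *If $S=0$, then $S'=0$.*
- *If $|S-1|\le\delta$, then, given $S$, the quantity $S'$ is an average of $m$ independent variables of mean $1$, each confined to an interval of length $13\delta$.*

*We may make $S'$ either a signal at layer $\ell+2$, or the value of an output node in layer $\ell+2$.*

**Proof:** Layer $\ell+1$ has a protected copy of $S$ and $m$ nodes with value $T=\sigma(S-1+\delta)$ and masks $r_j$. In the first case, layer $\ell+2$ has another protected copy of $S$ and $m$ nodes with values $H_j=\sigma(5\delta S-2r_jT)$ and masks $r_j'$. In the two cases we take, respectively,

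$$S'=\frac{(1-5\delta)S+\frac1m\sum_j2r_j'H_j}{1-\delta}\qquad\text{and}\qquad S'=\frac{S-\frac1m\sum_j2r_jT}{1-\delta}.$$

Both vanish when $S=0$. If $|S-1|\le\delta$, then $T=S-1+\delta\in[0,2\delta]$ and $H_j=5\delta S-2r_jT\in[0,5.5\delta]$. In both cases the conditional mean is $(S-T)/(1-\delta)=1$. Each term of the average ranges over an interval of length at most $11\delta/0.9<13\delta$. ∎

**Proof** (of Theorem 9(b)): For $\mathbf u\in\{0,2\}^K$, let $\beta_{\mathbf u}$ be the indicator of $\tilde{\mathbf x}=\mathbf u$. Then $f^*$ is a constant plus a non-negative combination of the $\beta_{\mathbf u}$. We approximate these indicators side by side and combine them at the output.

On $\{0,2\}^K$, the function $1-\frac12\|\tilde{\mathbf x}-\mathbf u\|_1$ is affine. So one ReLU with at most $K$ negative weights computes $\beta_{\mathbf u}$. Put $m$ such nodes in layer 1, and let $S_1$ be the average of what they transmit.

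Set $\theta=\sqrt{\kappa\ln m/m}$ and $\delta_j=(13\theta)^j$, with $m$ large enough that $13\theta\le1/10$. For $j<\kappa$, obtain $S_{j+1}$ from $S_j$ by Lemma 12 with $\delta=\delta_j$. If $d$ is even, $S_\kappa$ is a signal at layer $d-1$. If $d$ is odd, we form it at the output node.

When $\beta_{\mathbf u}=0$, every $S_j$ is zero. When $\beta_{\mathbf u}=1$, Hoeffding's inequality at each stage shows that $|S_j-1|\le\delta_j$ for all $j$, except with probability $2\kappa e^{-2m\theta^2}=2\kappa m^{-2\kappa}$.

The biases and the $\ell_1$ norms of the incoming weights are bounded independently of $m$, and hence so is the output. The design therefore has excess $O((\ln m/m)^\kappa)$. For $\kappa=1$, computing the variance of $S_1$ gives $O(1/m)$.

The design has at most $2^K(K+\kappa)m$ negative weights. Each layer has at most $2^Km$ ordinary nodes and $2^K$ protected nodes. Take

$$m=\Big\lfloor\frac{\min\{t,n\}}{2^{K+1}(K+\kappa)}\Big\rfloor,$$

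and apply Lemma 5 with $N=\lfloor n/2^{K+1}\rfloor$. This gives the stated bound, since the excess of the design is $O(1/n)$ when $n<t$. If this $m$ is too small for the construction, then $\min\{t,n\}$ is bounded, and a constant predictor suffices after enlarging $C$. ∎

## 5 Negative weights at unlimited depth

**Theorem 13.** *For every finitely supported $P$ there are constants $c,C>0$ such that, for all $t\ge1$,*

$$\gamma\,(6t)^{-13\lceil t^{1/3}\rceil^2}\ \le\ \mathcal E^*(t)\ \le\ C\exp(-c\,t^{2/3}).$$

Thus, when $\gamma>0$, the number of negative weights needed for excess $\epsilon$ is

$$\Omega\Big(\Big(\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\Big)^{3/2}\Big)\qquad\text{and}\qquad O\big(\ln^{3/2}(1/\epsilon)\big).$$

Informally, the exponent arises as follows. Let $t=a^3$. When a node that contributes to the output is dropped, later nodes must make up the loss. They must not do so when it is kept. They can learn which happened directly, through negative weights from that node, or through intermediaries.

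At most $a^2$ nodes can inform more than $a$ others directly. For any other node, dropping $a$ more nodes cuts the direct route. Intermediaries can be dropped too, so the network cannot safely act on their reports until it has consulted about $a^2$ of them. It can afford this only $O(a)$ times. Altogether, $O(a^2)$ well-chosen drops defeat the network.

### 5.1 The lower bound

By Lemma 3, at the cost of a factor $1+t$ we may assume that all weights into the output are non-negative. Call a hidden node *signed* if it is incident to a negative weight. Number the signed nodes $1,\dots,\tau$ in order of their layers, where $\tau\le2t$. Let $N_i$ be the set of nodes that receive a negative weight from node $i$. All of them come after $i$.

Fix $\tilde{\mathbf x}$ and all hidden masks. For $\mathbf u\in[0,\infty)^\tau$, force each signed node $j$ to transmit $u_j$. Let $\Phi(\mathbf u)$ be the resulting output. Let $h_j(u_1,\dots,u_{j-1})$ be what node $j$ would have transmitted if it had not been forced, which is zero if its mask is zero.

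By Lemma 1, the value of every unsigned hidden node is an excitatory function of $\mathbf u$. The weighted sum entering a signed node is a non-negative combination of these values plus an affine function of $\mathbf u$. Hence:

1. $\Phi$ is excitatory.
2. Each $h_j$ is non-negative and convex.
3. $h_j$ is non-decreasing in $u_i$ unless $j\in N_i$.

For a set $D$ of signed nodes, let $\mathbf v(D)$ be the vector they transmit when the nodes in $D$ are dropped in addition. That is, $v_j=0$ for $j\in D$, and $v_j=h_j(v_1,\dots,v_{j-1})$ otherwise. Write $\mathbf u^{[k]}$ for $\mathbf u$ with the coordinates after $k$ set to zero.

The first lemma says that turning nodes down gradually cannot produce a larger output than dropping some of them.

**Lemma 14.** *Let $i\le k$. Suppose $\mathbf u\ge\mathbf 0$ agrees with $\mathbf v(D)$ in its first $i$ coordinates, and $u_j\le h_j(u_1,\dots,u_{j-1})$ for $i<j\le k$. Then there is a set $D''$ with $|D''|\le|D|+k-i$ and $\Phi(\mathbf u^{[k]})\le\Phi(\mathbf v(D''))$.*

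**Proof:** Define $\Psi_j$ on $[0,\infty)^j$, for $j=k,\dots,i$, by

$$\Psi_k(\mathbf z)=\Phi(\mathbf z,\mathbf 0),\qquad\Psi_{j-1}(\mathbf z)=\max\{\Psi_j(\mathbf z,0),\ \Psi_j(\mathbf z,h_j(\mathbf z))\}.$$

We show by downward induction that these functions are convex. If $\Psi_j$ is convex, then

$$\max\{\Psi_j(\mathbf z,0),\Psi_j(\mathbf z,h)\}=\max_{0\le x\le h}\Psi_j(\mathbf z,x)\qquad(h\ge0).\tag{6}$$

The left side is jointly convex in $(\mathbf z,h)$, and the right side is non-decreasing in $h$. Substituting the convex function $h_j(\mathbf z)$ for $h$ therefore gives a convex function, which is $\Psi_{j-1}$.

By (6) and the hypothesis, $\Psi_j(u_1,\dots,u_j)\le\Psi_{j-1}(u_1,\dots,u_{j-1})$ for $i<j\le k$. Hence $\Phi(\mathbf u^{[k]})\le\Psi_i(u_1,\dots,u_i)$.

Now follow the maximizing choices in the definition of $\Psi_i(u_1,\dots,u_i)$. They show that it equals $\Phi(\mathbf v(D'')^{[k]})$, where $D''$ is the union of $D\cap\{1,\dots,i\}$ and a subset of $\{i+1,\dots,k\}$. By monotonicity, this is at most $\Phi(\mathbf v(D''))$. ∎

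The next lemma is deterministic. It says that an output which is very stable under a few drops hardly depends on the signed nodes at all.

**Lemma 15.** *Let $a=\lceil t^{1/3}\rceil$ and let $f$ be a real number. If $|\Phi(\mathbf v(D))-f|\le\eta$ whenever $|D|\le6a^2$, then*

$$|\Phi(\mathbf 0)-f|\le4(4t)^{3a^2}\eta .$$

**Proof:** Define

$$\mathrm{gap}_k(D)=f+\eta-\Phi(\mathbf v(D)^{[k]}).$$

This is non-increasing in $k$. If $|D|\le6a^2$, then $0\le\mathrm{gap}_\tau(D)\le2\eta$, so every $\mathrm{gap}_k(D)$ is non-negative.

We move through states $(k,D)$, starting from $(0,\emptyset)$ and stopping as soon as $\mathrm{gap}_k(D)\le4\eta$. At any other state, $\mathrm{gap}_\tau(D)$ is less than half of $\mathrm{gap}_k(D)$. So there is an $i>k$ with

$$\mu:=\mathrm{gap}_{i-1}(D)-\mathrm{gap}_i(D)\ge\frac{\mathrm{gap}_k(D)}{4t}.$$

We move to a new state $(k',D')$ as follows.

- If $|N_i|>a$, make a *short move*: $k'=i$ and $D'=D\cup\{i\}$.
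- If $|N_i|\le a$, make a *long move*: $k'=\min\{i+a^2,\tau\}$ and $D'=D\cup\{i\}\cup N_i$.

The chosen nodes $i$ are distinct, so there are at most $t/a\le a^2$ short moves. Since $\tau\le2a^3$, there are at most $2a$ long moves. Hence $|D|\le a^2+2a(a+1)\le5a^2$ throughout, and the process stops within $3a^2$ moves.

We claim that every move has $\mathrm{gap}_{k'}(D')\ge\mu$. For a short move, $\mathrm{gap}_i(D')=\mathrm{gap}_{i-1}(D)\ge\mu$.

For a long move, restore what node $i$ would have transmitted, and change nothing else:

$$\mathbf u=\mathbf v(D')+v_i(D)\,\mathbf e_i .$$

This vector agrees with $\mathbf v(D)$ in its first $i$ coordinates. Let $j>i$. If $j\in D'$, then $u_j=0$. Otherwise $j\notin N_i$, so raising coordinate $i$ does not lower $h_j$. In either case, $u_j\le h_j(u_1,\dots,u_{j-1})$.

Lemma 14 therefore applies and gives a set $D''$ of size at most $5a^2+a^2$. By hypothesis, $\Phi(\mathbf u^{[k']})\le\Phi(\mathbf v(D''))\le f+\eta$. Since $\mathbf v(D')^{[k']}\ge\mathbf v(D)^{[i-1]}$, supermodularity gives

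$$\mathrm{gap}_{k'}(D')\ge\Phi(\mathbf u^{[k']})-\Phi(\mathbf v(D')^{[k']})\ge\Phi(\mathbf v(D)^{[i]})-\Phi(\mathbf v(D)^{[i-1]})=\mu .$$

This proves the claim.

Each move thus divides the gap by at most $4t$, and the final gap is at most $4\eta$. Hence $0\le f+\eta-\Phi(\mathbf 0)\le4(4t)^{3a^2}\eta$, which implies the lemma. ∎

**Proof** (of the lower bound in Theorem 13): Let $\mathcal E'\le(1+t)\mathcal E(\mathcal W)$ be the excess after the negative output weights have been removed. For each $\tilde{\mathbf x}$ and each setting of the hidden masks, put

$$\eta=\max_{|D|\le6a^2}|\Phi(\mathbf v(D))-f^*(\tilde{\mathbf x})| .$$

For fixed $D$, the quantity $\mathbf E(\Phi(\mathbf v(D))-f^*)^2$ is the excess conditioned on $D$ being dropped. It is therefore at most $2^{|D|}\mathcal E'$. Summing over $D$,

$$\mathbf E\eta^2\le\sum_{j\le6a^2}\binom\tau j2^j\,\mathcal E'\le(1+2\tau)^{6a^2}\mathcal E'\le(5t)^{6a^2}\mathcal E'.$$

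For fixed hidden masks, $\Phi(\mathbf 0)$ is a function of $\tilde{\mathbf x}$ computed with no negative weights. So Lemma 15 gives

$$\gamma\le\mathbf E(\Phi(\mathbf 0)-f^*)^2\le16(4t)^{6a^2}(5t)^{6a^2}(1+t)\,\mathcal E(\mathcal W)\le(6t)^{13a^2}\mathcal E(\mathcal W).\qquad∎$$

### 5.2 The upper bound

The main component negates a bit and, with high probability, returns exactly $0$ or $1$.

**Lemma 16.** *Let $m$ be large enough, and suppose a protected node holds a value $B\in\{0\}\cup[1,\infty)$. Using at most $258m^3$ negative weights, a design can compute a protected value $S\in\{0,\dots,m\}$ such that, for each such $B$,*

$$\mathbf{Pr}(S\ne\mathbb 1_{B=0})\le2e^{-m^2/100}.$$

**Proof:** By halving outgoing weights, we may assume that an ordinary node transmits its value times its mask. Protected nodes can carry non-negative quantities forward, so non-negative weights may skip layers. Every negative weight below joins ordinary nodes in consecutive layers. We write $|\mathbf u|$ for the number of ones in a bit vector $\mathbf u$.

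We keep a protected counter $S$, initially zero, and run $m$ *phases* in sequence. A phase tries to add one to $S$ if $B+S=0$. It has three steps.

*Test.* Form $m$ groups of $m$ ordinary nodes, all with value $B+S$. In the next layer, ordinary node $i$ has value $\sigma(1-z_i)$, where $z_i$ is the sum transmitted by group $i$. Let $u_i\in\{0,1\}$ be what it transmits. The $u_i$ are independent. Each equals one with probability $1/2$ if $B+S=0$, and with probability $2^{-m-1}$ otherwise. This step uses $m^2$ negative weights.

*Vote.* The next layer has $m$ ordinary nodes with value $m+1-|\mathbf u|$, using $m^2$ more negative weights. Let $c_1,\dots,c_m$ be what they transmit. For each $j$, and each $A\subseteq\{1,\dots,m\}$ with $|A|\ge m/4$, form the protected node

$$\sigma\Big(c_j-(m-|A|)-(m+1)\sum_{i\in A}(1-u_i)\Big).$$

Its weights are non-negative. It is zero if $c_j=0$, or if $u_i=0$ for some $i\in A$, or if the support of $\mathbf u$ strictly contains $A$. In the remaining case, $c_j\ne0$ and the support of $\mathbf u$ is $A$, and the node equals one.

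For each $j$, an ordinary node sums these values over $A$ and transmits a bit $v_j$. If $|\mathbf u|<m/4$, then $\mathbf v=\mathbf 0$. Otherwise the $v_j$ are independent, and each equals one with probability $1/4$.

*Relay.* Repeat the following round $m$ times. Add $v_1$ to $S$. For each $j$, take indices $i_1,\dots,i_{16}$, and put in the next layer sixteen ordinary nodes with values

$$\sigma\Big(v_{i_k}-\sum_{k'<k}v_{i_{k'}}-v_1\Big),\qquad k=1,\dots,16 .$$

This is the first-one gadget of [7], with extra inhibition from $v_1$. If $v_1=0$ and some $v_{i_k}=1$, then exactly one of these nodes equals one and the rest are zero. Otherwise all are zero. An ordinary node in the following layer sums what they transmit, and itself transmits the new $v_j$. A round uses at most $256m$ negative weights, so a phase uses at most $258m^2$.

Once $v_1=1$, the vector $\mathbf v$ is zero in all later rounds of the phase, whatever the masks are. So a phase adds at most one to $S$, and it adds nothing if $|\mathbf u|<m/4$. In particular, a phase that starts with $B+S\ge1$ changes $S$ with probability at most $2^m2^{-m^2/4}$, for any choice of indices.

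Now choose all indices independently and uniformly from $\{1,\dots,m\}$, and consider a phase that starts with $B+S=0$. By Hoeffding's inequality, $|\mathbf u|<m/4$ with probability at most $e^{-m/8}$. If a round starts with $v_1=0$ and $|\mathbf v|\ge m/8$, then the new bits are independent, and each equals one with probability at least

$$\tfrac14\big(1-(7/8)^{16}\big)\ge\tfrac15 .$$

A vector of such bits has $v_1=0$ with probability at most $4/5$. It has $|\mathbf v|<m/8$ with probability at most $e^{-2(3/40)^2m}\le e^{-m/89}$. Both bounds also hold for the vector produced by a vote with $|\mathbf u|\ge m/4$. So the phase adds nothing with probability at most

$$e^{-m/8}+me^{-m/89}+(4/5)^m\le e^{-m/100}.$$

When $B=0$, all $m$ phases therefore add nothing with probability at most $e^{-m^2/100}$. This is an average over the indices, so some fixed choice does at least as well. With that choice, for every $B$, the error probability is at most

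$$e^{-m^2/100}+m2^{m-m^2/4}\le2e^{-m^2/100}.\qquad∎$$

**Proof** (of the upper bound in Theorem 13): Choose a positive vector $\mathbf w$ such that $z=\mathbf w\cdot\tilde{\mathbf x}$ is one-to-one on the finite support of $\tilde{\mathbf x}$. Let its values be $z_1<\dots<z_M$. For $k<M$, a protected node in layer 1 computes

$$B_k=\sigma\Big(\frac{z-z_k}{z_{k+1}-z_k}\Big)\in\{0\}\cup[1,\infty).$$

Applying Lemma 16 to $B_k$ gives $\mathbb 1_{z\le z_k}$, and applying it again to the result gives $\mathbb 1_{z>z_k}$, up to the stated error probabilities. The target $f^*$ is a constant plus a non-negative combination of these indicators. We use $\mathbb 1_{z>z_k}$ where $f^*$ steps up, and $\mathbb 1_{z\le z_k}$ where it steps down.

The resulting design has at most $516Mm^3$ negative weights. Its output is always $O(m)$ in magnitude, and it equals $f^*$ except with probability $4Me^{-m^2/100}$. So its excess is $O(m^2e^{-m^2/100})$. Take $m=\lfloor(t/(516M))^{1/3}\rfloor$, and let $N\to\infty$ in Lemma 5. Small values of $t$ are covered by enlarging $C$. ∎

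## 6 Conclusions

The single negative weight guaranteed by [7] can be improved to almost all the weights entering the last hidden layer. For approximate minimization, the number needed is polynomial in $1/\epsilon$ at each fixed depth. No amount of depth or width brings it below $\log^{3/2-o(1)}(1/\epsilon)$. One negative weight suffices without dropout, so all the others are spent on correcting the noise that dropout introduces.

Some gaps remain. The bounds in Theorem 9 differ by a power of $\ln t$, and those in Theorem 13 differ by a factor of $\ln t$ in the exponent. Our fixed-depth construction needs binary features, although the lower bound does not. Finally, we do not know how many negative weights gradient-based dropout training produces.

## A Table of Notation

| Notation | Meaning |
|---|---|
| $K,\ n,\ d$ | number of inputs, width and depth |
| $t$ | number of negative weights allowed |
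| $\tilde{\mathbf x},\ \hat y$ | input and output under dropout |
| $f^*$ | conditional mean of $y$ given $\tilde{\mathbf x}$ |
| $J_D,\ \mathcal E$ | dropout criterion and excess |
| $\mathcal E^*(t;n,d),\ \mathcal E^*(t)$ | infimum of the excess, at a given size and over all sizes |
| $\gamma$ | sign gap, equal to $\mathcal E^*(0)$ |
| $r_i,\ \xi_i$ | a mask, and the sign $2r_i-1$ |
| $N_i$ | nodes that receive a negative weight from node $i$ |
| $\mathbf v(D)$ | what the signed nodes transmit when $D$ is also dropped |
| $\mathbf u^{[k]}$ | $\mathbf u$ with the coordinates after $k$ set to zero |

## B Proof of Lemma 11

We use the contraction inequality of Ledoux and Talagrand [8, proof of Theorem 4.12, inequality (4.20)]. If $T$ is a bounded set of vectors, $\varphi$ is 1-Lipschitz with $\varphi(0)=0$, and $H$ is convex and increasing, then

$$\mathbf E\,H\Big(\sup_{\mathbf z\in T}\sum_i\xi_i\varphi(z_i)\Big)\le\mathbf E\,H\Big(\sup_{\mathbf z\in T}\sum_i\xi_iz_i\Big).\tag{7}$$

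Applying (7) layer by layer inside an exponential is the method of Golowich, et al. [5]. Here the weights are unbounded, so we must first show that $\|\cdot\|$ can take the place of a weight norm.

By induction on $k$, every $\psi\in\mathcal C_k$ is non-decreasing and subadditive, with $\psi(\emptyset)=0$. Since $\nu_j\ge1$, it follows that $0\le\psi\le\|\psi\|$. The same induction shows that $A\mapsto\psi(A\setminus X)$ lies in $\mathcal C_k$ for every $X\subseteq V$.

Given $\psi\in\mathcal C_k$ and $c\ge0$, let $X=\{j:\psi(\{j\})>c\}$ and

$$\psi'(A)=\psi(A\setminus X)+c\,|A\cap X| .$$

Then $\psi'\in\mathcal C_k$. Also $\min\{\psi',c\}=\min\{\psi,c\}$, because both sides equal $c$ when $A$ meets $X$. Finally $\psi'(\{j\})=\min\{\psi(\{j\}),c\}$ for all $j$, so $\|\psi'\|=\|\min\{\psi,c\}\|$.

Now take a member of $\mathcal C_{k+1}$ with norm at most one, and make this replacement in each of its terms. The norm is additive on the cone. So after rescaling the terms, the function is a convex combination of zero and functions $\min\{\psi,c\}$ with $\psi\in\mathcal C_k$ and $\|\psi\|\le1$. Such a $\psi$ is at most one, so we may take $c\le1$. Therefore

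$$Z_{k+1}\le\sup_{0\le c\le1}\ \sup_{\psi\in\mathcal C_k,\ \|\psi\|\le1}\ \sum_{i\in U}\xi_i\min\{\psi(N_i),c\}.$$

Round $c$ up to one of the $dt$ values $\frac1{dt},\frac2{dt},\dots,1$. This changes the sum by at most $|U|/(dt)\le1/d$. Apply (7) for each of these values, with $\varphi(z)=\min\{z,c\}$ and $H(z)=e^{\lambda z}$ for $\lambda>0$. Summing gives

$$\mathbf Ee^{\lambda Z_{k+1}}\le dt\,e^{\lambda/d}\,\mathbf Ee^{\lambda Z_k}.$$

At the base, $Z_0$ is the maximum of zero and the variables $\nu_j^{-1/2}\sum_{i:\,j\in N_i}\xi_i$ for $j\in V$. The $j$th sum has at most $\nu_j$ terms. So $\mathbf Ee^{\lambda Z_0}\le(t+1)e^{\lambda^2/2}\le dt\,e^{\lambda^2/2}$.

With $Z=Z_{d-3}$ and $\Lambda=(d-2)\ln(dt)$, we obtain $\mathbf Ee^{\lambda(Z-1)}\le e^{\Lambda+\lambda^2/2}$. Hence

$$\mathbf{Pr}(Z>1+\sqrt x)\le\min\{1,e^{\Lambda-x/2}\}\qquad(x>0).$$

Integrating over $x$ gives $\mathbf E[\sigma(Z-1)^2]\le2\Lambda+2$. Since $Z\ge0$ and $dt\ge3$,

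$$\mathbf EZ^2\le2+2(2\Lambda+2)\le4d\ln(dt).\qquad∎$$
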